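\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlinear SGD under Symmetric Heavy-tail Noise:\\ The Admissible Mappings and Their Exact Mean Squared Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) on smooth strongly convex costs when a fixed map $\Psi$ is applied to gradients corrupted by symmetric noise. Existing mean squared error (MSE) guarantees for this framework concern component-wise or radial maps that are either bounded or of linear growth. We remove both restrictions and prove matching converses. First, under a growth and positivity condition, $\Psi$ works for all costs and all regular symmetric noises if and only if it is, almost everywhere, an odd monotone operator. Second, for such a map with growth function $\psi$, we give a necessary and sufficient condition on the noise for the optimal $O(1/t)$ MSE rate. Under power-law noise, growth $\ln r\,(\ln\ln r)^b$ permits this rate exactly when $b\le1$. Third, for growth $r^\beta$, $\beta\in(0,1)$, and noise tail index $\gamma>2\beta$, we find the exact order of the MSE. The best exponent over all deterministic step-size sequences is
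\[
\min\left\{\frac{\gamma-2\beta}{\gamma-\beta-\beta^2},\ \frac{(\gamma-2\beta)(\gamma-\beta)}{\gamma\beta(1-\beta)}\right\}<1 .
\]
In particular, a map that lies between the sign and the identity can be polynomially slower than both.
\end{abstract}

\section{Introduction}

Heavy-tailed gradient noise has been observed in a range of learning problems, e.g., \cite{simsekli,zhang}. A common remedy is to pass each stochastic gradient through a nonlinearity, such as clipping, normalization or the sign. Jakoveti\'c, Bajovi\'c, Sahu, Kar, Milo\v sevi\'c and Stamenkovi\'c \cite{source} analyze these methods together, for smooth strongly convex costs, symmetric noise and step sizes $a/(t+1)^\delta$. Their main result \cite[Theorems 3.2 and 4.1]{source} covers component-wise and radial maps, and it has two cases. For a bounded map and noise with a finite first moment, the MSE is $O(t^{-\zeta})$, with a problem-dependent $\zeta<2\delta-1$. For a map of linear growth and noise with finite variance, the MSE is $O(t^{-\delta})$. The result leaves open which other shapes of the map are admissible, and what the rate is between the two cases.

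We answer both questions. Regarding shape, the relevant property is that $\Psi$ is an odd \emph{monotone operator}. This class contains the two families in \cite{source}, along with the matrix sign, singular value clipping and greedy sparsification. The property is also necessary (Theorem~\ref{thm:char}). For example, clipping by rescaling in the $\ell_1$ or $\ell_\infty$ norm can fail to converge on a quadratic cost with bounded symmetric noise.

Regarding the rate, let $\psi$ describe the growth of $\Psi$ and let $W=\psi(\|\nu\|)$, where $\nu$ is the noise. Under local non-degeneracy conditions, the MSE can be driven to zero if and only if $\E W^2<\infty$. It can be made $O(1/t)$ if and only if, in addition, $\int_0^Wdu/\psi(u)$ has a finite exponential moment (Theorem~\ref{thm:rate}). Both cases of \cite{source} satisfy this criterion, so their exponent $\zeta$ can be replaced by $\delta$, up to and including $\delta=1$. The criterion fails for power nonlinearities under power-law noise. There we determine the MSE up to constant factors, as well as the best exponent that any step-size sequence can give (Theorem~\ref{thm:power}). The lower bounds on the rate hold for every admissible cost.

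Technically, the MSE has two sources: local fluctuations, and rare large steps from which a sublinear map recovers slowly. For the upper bounds we weight the optimality gap by a function of the recovery time, following the idea of subgeometric drift conditions for Markov chains \cite{douc}. The lower bounds implement the single big jump principle, e.g., \cite{foss}. Pairing the noise values $u$ and $-u$ is standard in robust estimation \cite{huber} and is used for particular maps in \cite{chen,source}. The necessity of monotonicity combines Pemantle's non-convergence theorem \cite{pemantle} with an observation from matrix stability theory \cite{ostrowski}.

The closest work is that of Armacki et al.\ \cite{armacki-mse}. For bounded component-wise and radial maps, and without noise moments, they improve the MSE rate to $O(t^{-1+\epsilon})$. They also remark that asymptotic normality and a moment generating function bound can be combined into an asymptotic $O(1/t)$ bound. Our main contribution is therefore not that special case, but the exact conditions and the rates for the whole class. References \cite{armacki-hp,armacki-sym} give high-probability bounds for bounded maps, and \cite{puchkin} exploits symmetry through median-based gradient estimates. Clipping under moment assumptions is studied in, e.g., \cite{zhang,liu}. Reference \cite{li} derives tail laws for SGD with a nonlinear mean field and untransformed infinite-variance noise. Asymptotic variances of stochastic approximation with transformed observations go back to \cite{anbar,polyak}; Example~\ref{ex:sqrt} shows that they need not describe the MSE. Power nonlinearities appear in \cite{yuan}, logarithmic ones in \cite{catoni}, and gradients of convex functions are used as nonlinear preconditioners in \cite{maddison}.

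\textbf{Paper organization}. Section~\ref{sec:model} gives the model. Sections~\ref{sec:rates} and~\ref{sec:char} state the results on rates and on admissible maps, and Sections~\ref{sec:proof-rates} and~\ref{sec:proof-char} prove them. Section~\ref{sec:concl} concludes. The Appendix states two known results that we use.

\textbf{Notation}. The Euclidean norm is $\|\cdot\|$, and $y_+=\max\{y,0\}$. The symbols $O,\Omega,\Theta$ have their usual meaning. The letters $c,C$ denote positive constants that may change between occurrences and never depend on the iteration index or the horizon.

\section{Problem Model and the Nonlinear SGD Framework}\label{sec:model}

We minimize a function $f:\R^d\to\R$ of the following type.

\begin{assumption}[Cost]\label{as:f}
The function $f$ is $\mu$-strongly convex, $\mu>0$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

Let $x^\star$ be the minimizer and $f^\star=f(x^\star)$. From a deterministic point $x^0$, the method iterates
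\begin{equation}\label{eq:sgd}
x^{t+1}=x^t-\alpha_t\Psi(\nabla f(x^t)+\nu^t).
\end{equation}
A \emph{step-size sequence} is any deterministic sequence $\alpha_t>0$. The standard choice is
\begin{equation}\label{eq:steps}
\alpha_t=a/(t+t_0)^\delta,\qquad a>0,\quad t_0\ge1,\quad \delta\in(0,1].
\end{equation}
We write $\M_t=\E\|x^t-x^\star\|^2$ and $T_t=\sum_{s<t}\alpha_s$. By Assumption~\ref{as:f}, $\M_t$ and $\E f(x^t)-f^\star$ agree up to constant factors.

A \emph{growth function} is a nondecreasing $\psi:[0,\infty)\to[1,\infty)$ such that $\psi=1$ on $[0,1]$ and $\psi(r)/r$ is nonincreasing. We call it \emph{linear} if $\inf_{r>0}\psi(r)/r>0$.

\begin{assumption}[Growth of $\Psi$]\label{as:growth}
The map $\Psi:\R^d\to\R^d$ is Borel. For a growth function $\psi$ and constants $C_1,c_1,r_1>0$,
\[
\|\Psi(w)\|\le C_1\psi(\|w\|)\ \text{ for all }w,\qquad
\ip{\Psi(w)}{w}\ge c_1\|w\|\psi(\|w\|)\ \text{ for }\|w\|\ge r_1 .
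\]
\end{assumption}

We say that $\Psi$ has \emph{no dead zone} if the second inequality holds for every $r_1>0$, with $c_1$ depending on $r_1$.

\begin{assumption}[Shape of $\Psi$]\label{as:shape}
For all $w,w'$, we have $\Psi(-w)=-\Psi(w)$ and $\ip{\Psi(w)-\Psi(w')}{w-w'}\ge0$.
\end{assumption}

Every odd selection of subgradients of an even convex function satisfies Assumption~\ref{as:shape}. This gives the following examples.
\begin{enumerate}
\item Bounded $\psi$: the sign, clipping, quantization and normalization maps of \cite{source}; layer-wise normalization; singular value clipping; and the matrix sign, which is a subgradient of the nuclear norm.
\item Linear $\psi$: the identity, and the map that keeps the $j$ entries of largest magnitude, with ties broken by index. The latter is a subgradient of $\frac12\max_{|S|=j}\sum_{i\in S}w_i^2$.
\item Intermediate $\psi$: the component-wise maps $\operatorname{sign}(w_i)|w_i|^\beta$, $\beta\in(0,1)$, and $\operatorname{arsinh}(w_i)$.
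\item Every radial map $w\,\mathcal N(\|w\|)$ allowed in \cite[Assumption 5]{source}, with $\psi(r)=r\mathcal N(r)/\mathcal N(1)$ for $r\ge1$.
\end{enumerate}

Let $\nu$ be a generic noise vector, and define
\[
W=\psi(\|\nu\|),\qquad \phi(h)=\E\Psi(h+\nu),\qquad \tau(r)=\int_0^r\frac{du}{\psi(u)} .
\]
Thus $\tau(r)$ is the time in which the flow $\dot u=-\psi(u)$ moves from $r$ to $0$.

\begin{assumption}[Gradient noise]\label{as:noise}\leavevmode
\begin{enumerate}
\item The vectors $\nu^t$ are i.i.d., $\nu$ and $-\nu$ have the same law, and $\E W^2<\infty$.
\item $\liminf_{h\to0}\ip{\phi(h)}{h}/\|h\|^2>0$.
\item $\|\phi(h)\|=O(\|h\|)$ as $h\to0$, and $\sigma^2:=\inf_h\E\|\Psi(h+\nu)\|^2>0$.
\end{enumerate}
\end{assumption}

The requirement $\E W^2<\infty$ is automatic for bounded maps. It is also necessary: without it, \eqref{eq:compare} below gives $\E\|\Psi(h+\nu)\|^2=\infty$ for every $h$, and so $\M_t=\infty$ for all $t\ge1$.

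Condition 2 is established for the setting of \cite{source} by Lemmas 5.1 and 6.2 there. Condition 3 is used only for lower bounds. For maps with no dead zone, Lemma~\ref{lem:local} shows that condition 2 holds whenever the noise has a density bounded below near zero. It also shows that both conditions hold when the logarithm of the density is Lipschitz. This covers Cauchy and Student noise, and the running example of \cite{source}, whose components are independent with density
\begin{equation}\label{eq:example}
\tfrac{\gamma}{2}(1+|u|)^{-\gamma-1}.
\end{equation}
Here we allow any $\gamma>0$.

\section{Main Results: Exact MSE Rates}\label{sec:rates}

The optimal rate is governed by the condition
\begin{equation}\label{eq:crit}
\E\exp\big(\lambda_0\,\tau(W)\big)<\infty\quad\text{for some }\lambda_0>0 .
\end{equation}

\begin{theorem}[MSE convergence: Criterion for the optimal rate]\label{thm:rate}
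Consider algorithm \eqref{eq:sgd} under Assumptions~\ref{as:f}--\ref{as:shape} and conditions 1 and 2 of Assumption~\ref{as:noise}.
\begin{enumerate}
\item[(a)] For the steps \eqref{eq:steps} with $\delta\in(1/2,1)$, we have $\M_t\to0$.
\item[(b)] Let \eqref{eq:crit} hold. For the steps \eqref{eq:steps} with $\delta\in(0,1)$, we have $\M_t=O(t^{-\delta})$. There is $a_0$ such that $\M_t=O(1/t)$ when $\delta=1$, $a\ge a_0$ and $t_0\ge a$. If $\psi$ is bounded or linear, the restriction $t_0\ge a$ is not needed.
\item[(c)] Let condition 3 of Assumption~\ref{as:noise} also hold. Then $\M_t=\Omega(t^{-\delta})$ for the steps \eqref{eq:steps}, and no step-size sequence gives $\M_t=o(1/t)$. Some step-size sequence gives $\M_t=O(1/t)$ if and only if \eqref{eq:crit} holds.
\end{enumerate}
\end{theorem}

\begin{example}
If $\psi$ is bounded, then $W$ is bounded and \eqref{eq:crit} holds for every noise. If $\psi$ is linear, then $\tau(r)=O(\ln r)$, and \eqref{eq:crit} follows from $\E W^2<\infty$. These are the two cases of \cite{source}. If $\psi(r)=r^\beta$ for $r\ge1$, with $\beta\in(0,1)$, then \eqref{eq:crit} says that $\|\nu\|^{\beta(1-\beta)}$ has a finite exponential moment.
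\end{example}

\begin{example}
Let $\Prob(\|\nu\|>r)=\Theta(r^{-\gamma})$ for some $\gamma>0$. Then \eqref{eq:crit} is equivalent to $\tau(\psi(r))=O(\ln r)$: one direction is Markov's inequality, and the other follows by taking $\lambda_0$ small. If $\psi(r)=\Theta(\ln r\,(\ln\ln r)^b)$ with $b\ge0$, then $\tau(r)=\Theta(r/\psi(r))$, and
\[
\tau(\psi(r))=\Theta\big(\ln r\,(\ln\ln r)^{b-1}(\ln\ln\ln r)^{-b}\big).
\]
Hence the rate $O(1/t)$ is attainable exactly when $b\le1$. Logarithmic maps, such as Catoni's influence function \cite{catoni}, lie just below this threshold.
\end{example}

The next theorem quantifies the loss for power growth.

\begin{theorem}[MSE convergence: Power growth]\label{thm:power}
Let Assumptions~\ref{as:f}--\ref{as:noise} hold with $\psi(r)=\max\{1,r\}^\beta$, $\beta\in(0,1)$, and let $\Prob(\|\nu\|>r)=\Theta(r^{-\gamma})$ with $\gamma>2\beta$. Put $q=\gamma/\beta$ and $k=(q-2)/(1-\beta)$.
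\begin{enumerate}
\item[(a)] For the steps \eqref{eq:steps} with $\delta\in(0,1)$,
\[
\M_t=\Theta\Big(t^{-\delta}+t^{-(1-\delta)k}\sum_{s=1}^ts^{-\delta q}\Big).
\]
In particular, for $\delta\in[1/2,1)$ we have $\M_t=\Theta(t^{-\zeta})$ with $\zeta=\min\{\delta,(1-\delta)k\}$.
\item[(b)] The supremum of all $\zeta$ for which some step-size sequence gives $\M_t=O(t^{-\zeta})$ is
\[
\zeta^\star=\min\Big\{\frac{k}{1+k},\ k\Big(1-\frac1q\Big)\Big\}.
\]
The choice $\delta=\max\{k/(1+k),1/q\}$ gives $\M_t=\Theta(t^{-\zeta^\star})$ if $k(q-1)>1$, and $\M_t=\Theta(t^{-\zeta^\star}\ln t)$ otherwise.
\end{enumerate}
\end{theorem}

Substituting $q$ and $k$ gives the formula in the abstract. For $\gamma\le2\beta$ we have $\E W^2=\infty$, so the MSE is infinite.

\begin{example}\label{ex:sqrt}
Take the noise \eqref{eq:example} with $\gamma=3$, which has finite variance. The sign and the identity both attain $\Theta(1/t)$. For the signed square root we have $q=6$ and $k=8$, so no step-size sequence gives an exponent above $8/9$. With $\alpha_t=a/(t+1)$, inequality \eqref{eq:powerlower} below even gives $\M_t=\Omega((\ln t)^{-8})$. Yet, for large $a$ and twice continuously differentiable $f$, the same iterates are asymptotically normal at scale $t^{-1/2}$ \cite[Theorem 3.3]{source}.
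\end{example}

\section{Main Results: The Admissible Nonlinearities}\label{sec:char}

We now show that Assumption~\ref{as:shape} is necessary. A \emph{test noise} is an i.i.d.\ noise with an even, compactly supported, $C^\infty$ density that is positive at zero.

\begin{theorem}[Characterization]\label{thm:char}
Let $\Psi$ satisfy Assumption~\ref{as:growth} with no dead zone. The following are equivalent.
\begin{enumerate}
\item[(i)] For every strongly convex quadratic $f$ and every test noise, there are $x^0$ and steps \eqref{eq:steps} with $\delta\in(1/2,1]$ such that $\Prob(x^t\to x^\star)>0$.
\item[(ii)] Assumption~\ref{as:shape} holds for all $w,w'$ outside a set of Lebesgue measure zero.
\item[(iii)] For every $f$ satisfying Assumption~\ref{as:f} and every test noise, there are steps \eqref{eq:steps} with $\delta=1$ such that $\M_t=O(1/t)$ for every $x^0$.
\end{enumerate}
\end{theorem}

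So a map either attains the optimal rate on all these problems, or almost surely fails to converge to the solution on one of them.

\begin{example}
Let $d=2$ and $\Psi(w)=w/\max\{1,\|w\|_1\}$. For $w=(3,1)$ and $w'=(1,0)$, we get $\ip{\Psi(w)-\Psi(w')}{w-w'}=-1/4$. With the $\ell_\infty$ norm instead, the points $(8,2)$ and $(2,1)$ give the same value. Both maps are continuous, so (ii) fails. For each of them there are therefore a quadratic cost and a test noise such that $\Prob(x^t\to x^\star)=0$, for all $x^0$, $a$, $t_0$ and $\delta\in(1/2,1]$. Euclidean clipping, in contrast, satisfies (iii).
\end{example}

\section{Intermediate Results and Proofs: Exact MSE Rates}\label{sec:proof-rates}

Subsection 5.1 derives a one-step inequality. Subsections 5.2 and 5.3 prove the upper and the lower bounds, respectively.

\subsection{Drift and a one-step inequality}

Let $\F_s$ be generated by $\nu^0,\dots,\nu^{s-1}$, and put
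\[
h^s=\nabla f(x^s),\qquad R_s=\|x^s-x^\star\|,\qquad U_s=\sqrt{f(x^s)-f^\star},\qquad W_s=\psi(\|\nu^s\|).
\]
By Assumption~\ref{as:f}, the quantities $\|h^s\|$, $R_s$ and $U_s$ agree up to constant factors. Since $\|\nabla f\|^2\le2L(f-f^\star)$, the function $\sqrt{f-f^\star}$ is $\sqrt{L/2}$-Lipschitz.

A growth function is subadditive, and it satisfies $\psi(r)\le\max\{1,r\}$ and $\psi(br)\le b\psi(r)$ for $b\ge1$. The function $\tau$ is increasing, concave and 1-Lipschitz, with $\tau(0)=0$ and $\tau(1)=1$. We also use
\[
\theta(r)=\max\{1,r/\psi(r)\}.
\]
It equals $1$ on $[0,1]$ and $r/\psi(r)$ on $[1,\infty)$. It is nondecreasing, and $\theta(r)/r$ is nonincreasing.

Assumption~\ref{as:growth} gives $\psi(\|w\|)\le\psi(r_1)+\|\Psi(w)\|/c_1$. Together with subadditivity and $\psi\ge1$, this yields, for all $h$,
\begin{equation}\label{eq:compare}
\|\Psi(h+\nu)\|\le C\big(\psi(\|h\|)+W\big),\qquad W\le C\big(\|\Psi(h+\nu)\|+\psi(\|h\|)\big).
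\end{equation}

\begin{lemma}\label{lem:drift}
For all $h$, we have $\ip{\phi(h)}{h}\ge c\|h\|^2/\theta(\|h\|)$.
\end{lemma}

\begin{proof}
Symmetry of $\nu$ and oddness of $\Psi$ give
\begin{equation}\label{eq:pair}
\ip{\phi(h)}{h}=\tfrac12\E\ip{\Psi(h+\nu)+\Psi(h-\nu)}{h}
=\tfrac12\E\ip{\Psi(\nu+h)-\Psi(\nu-h)}{h}.
\end{equation}
The integrand is nonnegative by monotonicity. Choose $b$ with $\Prob(\|\nu\|\le b)\ge1/2$. There is $B\ge1$ such that, for $\|u\|\le b$ and $\|h\|\ge B$,
\[
\ip{\Psi(h\pm u)}{h}\ge(c_1\|h\pm u\|-C_1b)\,\psi(\|h\pm u\|)\ge\tfrac{c_1}{4}\|h\|\psi(\|h\|).
\]
This proves the claim for $\|h\|\ge B$. Condition 2 of Assumption~\ref{as:noise} proves it on some ball $\|h\|\le\epsilon$. For $\epsilon\le\|h\|\le B$, we use that $\phi$ inherits monotonicity from $\Psi$. Hence $\ip{\phi(h)}{h}\ge\ip{\phi(\epsilon h/\|h\|)}{h}\ge c\epsilon\|h\|$, which suffices on this range.
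\end{proof}

\begin{lemma}\label{lem:step}
Let $g\le\tilde g$ be positive, continuous, nondecreasing functions on $[0,\infty)$ such that
\begin{equation}\label{eq:weight}
v\,(g(v)-g(u))\le(v-u)\,\tilde g(v),\qquad 0\le u\le v .
\end{equation}
Let $G(r)=\int_0^r2ug(u)\,du$, $U=U_s$ and $Z=\psi(U)+W_s$. Then
\[
\E[G(U_{s+1})\mid\F_s]\le G(U)-c_0\alpha_s\frac{U^2g(U)}{\theta(U)}
+K\alpha_s^2\,\E\big[Z^2\tilde g(U+K\alpha_sZ)\mid\F_s\big],
\]
where $c_0,K>0$ depend neither on $g,\tilde g$ nor on the step sizes.
\end{lemma}

\begin{proof}
Write $U'=U_{s+1}$ and $D=x^{s+1}-x^s$. Since $g$ is nondecreasing,
\[
G(U')-G(U)\le g(U')(U'^2-U^2)=g(U)(U'^2-U^2)+(g(U')-g(U))(U'^2-U^2).
\]
Smoothness gives $U'^2-U^2\le\ip{h^s}{D}+L\|D\|^2/2$. By \eqref{eq:weight}, the last product above is at most $2(U'-U)^2\tilde g(\max\{U,U'\})$. Also $|U'-U|\le\sqrt{L/2}\,\|D\|$. Therefore
\[
G(U')\le G(U)+g(U)\ip{h^s}{D}+2L\|D\|^2\,\tilde g(U+\sqrt L\|D\|).
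\]
We have $\|D\|\le C\alpha_sZ$ by \eqref{eq:compare}, and $\E[D\mid\F_s]=-\alpha_s\phi(h^s)$. Taking conditional expectations and applying Lemma~\ref{lem:drift} finishes the proof.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
We show that $z_s=\E G(U_s)$, for a suitable $g\ge1$, satisfies
\begin{equation}\label{eq:rec}
z_{s+1}\le(1-b\alpha_s+C\alpha_s^2)z_s+C\alpha_s^2
\end{equation}
with some $b>0$. If $\psi$ is linear, take $g=\tilde g=1$. Then $\theta$ is bounded and $\E[Z^2\mid\F_s]\le C(1+U^2)$. So Lemma~\ref{lem:step} gives \eqref{eq:rec}, with $b$ independent of the steps.

Otherwise $\psi(r)/r\to0$, and hence $\tau(r)/\ln r\to\infty$. Put $M=\max\{1,K\alpha_0\}$ and $\lambda=\min\{1,\lambda_0/(2M)\}$. By \eqref{eq:crit},
\begin{equation}\label{eq:moment}
\E\big[W^3e^{\lambda M\tau(W)}\big]<\infty .
\end{equation}
Take $g=e^{\lambda\tau}$ and $\tilde g=2\theta g$. For $u<v/2$, inequality \eqref{eq:weight} follows from $v\le2(v-u)$. For $u\ge v/2$, it follows from
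\[
g(v)-g(u)\le g(v)(\tau(v)-\tau(u))\le2g(v)(v-u)/\psi(v).
\]

Let $V(r)=r^2g(r)/\theta(r)$. We claim that
\begin{equation}\label{eq:GV}
V/(2e)\le G\le2V/\lambda .
\end{equation}
For $r\le1$, this holds because $r^2\le G(r)\le V(r)\le er^2$. For $r\ge1$, we have $V(r)=r\psi(r)g(r)$, and $g'=\lambda g/\psi$ gives
\[
G(r)\le2r\psi(r)\int_0^r\frac{g(u)}{\psi(u)}\,du\le\frac{2V(r)}\lambda .
\]
On the interval $[r-\psi(r)/2,r]$ we have $2u\ge r$ and $\tau(r)-\tau(u)\le1$. Integrating over this interval gives the lower bound in \eqref{eq:GV}.

Next, put $v=U+MZ$, so that $v\ge U+K\alpha_sZ$. Concavity of $\tau$ and the inequalities $\psi(U),W_s\ge1$ give
\[
\tau(v)\le\tau(U)+M+M\tau(W_s),\qquad \theta(v)\le3M\theta(U)W_s,\qquad Z\le2\psi(U)W_s .
\]
Using \eqref{eq:moment}, we obtain
\[
\E[Z^2\tilde g(v)\mid\F_s]\le C\psi(U)^2\theta(U)g(U)\le C(1+V(U)).
\]
Lemma~\ref{lem:step} and \eqref{eq:GV} now give \eqref{eq:rec} with $b=c_0\lambda/2$.

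Since $\M_s\le Cz_s$, Lemma~\ref{lem:chung} proves the claim for $\delta<1$, and for $\delta=1$ when $ab>1$. If $\delta=1$ and $t_0\ge a$, then $M\le\max\{1,K\}$, so $b$ is bounded below independently of $a$ and $t_0$. If $\psi$ is bounded, then \eqref{eq:crit} holds for every $\lambda_0$, and we may take $\lambda=1$ for any $t_0$.
\end{proof}

When \eqref{eq:crit} is not assumed, we use a weight that depends on the remaining time. For a horizon $t$, let $S_s=T_t-T_s$.

\begin{lemma}\label{lem:upper}
For the steps \eqref{eq:steps} with $\delta<1$, and for every $m\ge2/(1-\delta)$,
\[
\M_t\le C\alpha_t+C\sum_{s<t}J_s,\qquad
J_s=\E\Big[(\alpha_sW)^2\min\Big\{1,\frac{\theta(\alpha_sW)}{1+S_{s+1}}\Big\}^m\mathbf 1_{\{\alpha_sW>1\}}\Big].
\]
\end{lemma}

\begin{proof}
Let $\epsilon=\min\{1,c_0/(4m)\}$, and for $s\le t$ define
\[
g_s(u)=\big(1+\epsilon S_s/\theta(u)\big)^{-m},\qquad G_s(r)=\int_0^r2ug_s(u)\,du .
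\]
Then $G_t(r)=r^2$. Each $g_s$ is nondecreasing and constant on $[0,1]$, and
\begin{equation}\label{eq:gs}
g_s(u)\ge(u/v)^mg_s(v)\ \text{ for }0<u\le v,\qquad
g_s(u)\le C\min\Big\{1,\frac{\theta(u)}{1+S_s}\Big\}^m .
\end{equation}
The first inequality and Bernoulli's inequality give \eqref{eq:weight} for $g=g_{s+1}$ and $\tilde g=mg_{s+1}$. We apply Lemma~\ref{lem:step} to this pair. Write $U=U_s$ and $V=U^2g_{s+1}(U)/\theta(U)$.

We first bound the change of weight. The mean value theorem gives $g_{s+1}-g_s\le m\epsilon\alpha_sg_{s+1}/\theta$. Since $ug_{s+1}(u)/\theta(u)$ is nondecreasing,
\[
G_{s+1}(U)-G_s(U)\le2m\epsilon\alpha_sV\le c_0\alpha_sV/2 .
\]

We next bound the second-order term. With $\bar U=\max\{1,U\}$, we have $U+K\alpha_sZ\le C\max\{\bar U,\alpha_sW_s\}$. We split into two events and use \eqref{eq:gs} on each.
\begin{itemize}
\item The event $\{\alpha_sW_s\le\bar U\}$ contributes at most $C\alpha_s^2\psi(U)^2g_{s+1}(U)$, because $\E W^2<\infty$. This is at most $C\alpha_s^2(g_{s+1}(1)+V)$.
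\item On $\{\alpha_sW_s>\bar U\}$ we have $\psi(U)\le\bar U\le CW_s$, so $Z\le CW_s$. This event contributes at most $CJ_s$.
\end{itemize}
Altogether,
\[
\E[G_{s+1}(U_{s+1})\mid\F_s]\le G_s(U)-\Big(\frac{c_0\alpha_s}2-C\alpha_s^2\Big)V
+\frac{C\alpha_s^2}{(1+S_{s+1})^m}+CJ_s .
\]
The term with $V$ is nonpositive for $s\ge s_0$, where $s_0$ does not depend on $t$. For $s<s_0$ we use $V\le CG_s(U)$, which follows from $g_{s+1}\le(1+\alpha_0)^mg_s$ and $G_s(U)\ge\frac34U^2g_s(U/2)\ge cU^2g_s(U)$. These finitely many steps cost only a constant factor. Since $G_0(U_0)\le C(1+T_t)^{-m}$, iteration yields
\[
\M_t\le C(1+T_t)^{-m}+C\sum_{s<t}\alpha_s^2(1+S_{s+1})^{-m}+C\sum_{s<t}J_s .
\]

For large $t$, we have $T_t=\Theta(t^{1-\delta})$, and $S_{s+1}\ge cT_t$ when $s<t/2$. For $s\ge t/2$ we have $\alpha_s\le C\alpha_t$, and comparison with an integral gives, for each $j>0$,
\begin{equation}\label{eq:late}
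\sum_{t/2\le s<t}\alpha_s(1+S_{s+1})^{-j}\le C\int_0^{T_t}(1+y)^{-j}\,dy .
\end{equation}
The first two terms in the bound on $\M_t$ are therefore $O(t^{1-m(1-\delta)}+\alpha_t)=O(\alpha_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
We have $J_s\le\alpha_s^2\E W^2$, which is summable. For fixed $s$, dominated convergence gives $J_s\to0$ as $t\to\infty$. Hence $\sum_{s<t}J_s\to0$, and Lemma~\ref{lem:upper} applies.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:power}(a)]
Take $m>k$ in Lemma~\ref{lem:upper}, and put $\rho=(1+S_{s+1})^{1/(1-\beta)}$. For all $y>0$ we have $\Prob(\alpha_sW>y)\le C\alpha_s^qy^{-q}$. Since $m(1-\beta)>q-2>0$, integrating the tail gives
\[
J_s\le C\alpha_s^q\int_0^\infty y^{1-q}\min\{1,y/\rho\}^{m(1-\beta)}\,dy
\le C\alpha_s^q\rho^{2-q}=C\alpha_s^q(1+S_{s+1})^{-k}.
\]
The indices $s<t/2$ contribute at most $CT_t^{-k}\sum_{s<t}\alpha_s^q$. For the other indices we use \eqref{eq:late}. If $k\ge1$, they contribute $O(\alpha_t^{q-1}\ln t)=O(\alpha_t)$. If $k<1$, they contribute $O(\alpha_t^{q-1}T_t^{1-k})=O(t\alpha_t^qT_t^{-k})$, and $t\alpha_t^q\le\sum_{s<t}\alpha_s^q$.
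\end{proof}

\subsection{Lower bounds}

In this subsection all of Assumption~\ref{as:noise} holds, and the step-size sequence is arbitrary unless stated otherwise. By \eqref{eq:compare} and condition 3, there is $K_1$ such that
\begin{equation}\label{eq:K1}
\|\Psi(h^s+\nu^s)\|\le K_1(\psi(R_s)+W_s),\qquad \|\phi(h^s)\|\le K_1\min\{R_s,\psi(R_s)\}.
\end{equation}
In particular, every $\M_s$ is finite. Expanding the square in \eqref{eq:sgd} gives
\begin{equation}\label{eq:lowrec}
\M_{s+1}\ge(1-2K_1\alpha_s)\M_s+\sigma^2\alpha_s^2 .
\end{equation}

The first lemma shows that a small MSE forces small steps.

\begin{lemma}\label{lem:small}
For the steps \eqref{eq:steps}, $\M_t=\Omega(\alpha_t)$. For any step-size sequence, $\M_t=O(t^{-\zeta})$ implies $T_t=O(t^{1-\zeta})$ if $\zeta\in(0,1)$, and $T_t=O(\ln t)$ if $\zeta=1$. Moreover, $\M_t=o(1/t)$ is impossible.
\end{lemma}

\begin{proof}
For the first claim, let $n=\lfloor\epsilon/\alpha_t\rfloor$. For a small fixed $\epsilon$ and large $t$, we have $n\le t/2$ and $2K_1(T_t-T_{t-n})\le1/2$. Iterating \eqref{eq:lowrec} over the last $n$ steps gives $\M_t\ge\sigma^2n\alpha_t^2/2$.

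For the second claim, let $A_n=T_{2n}-T_n$. Sum \eqref{eq:lowrec} over $n\le s<2n$ and apply the Cauchy--Schwarz inequality:
\[
\frac{\sigma^2A_n^2}{n}\le\sigma^2\sum_{n\le s<2n}\alpha_s^2\le(1+2K_1A_n)\max_{n\le s\le2n}\M_s .
\]
Thus $A_n=O(n^{1-\zeta})$, and summing over powers of two bounds $T_t$.

If $\M_t=o(1/t)$, the same inequality gives $A_n\to0$. Then \eqref{eq:lowrec} gives $\M_{2n}\ge\frac34\M_n>0$ for all large $n$, which contradicts $\M_t=O(1/t)$.
\end{proof}

The second lemma shows that small steps cannot undo a large jump.

\begin{lemma}\label{lem:jump}
There is $K_2\ge1$ such that, whenever $\rho\ge1$ and $\rho/\psi(\rho)\ge2K_1T_t$,
\[
\M_t\ge\frac{\rho^2}{8}\min\Big\{1,\sum_{s<t}\Prob(\alpha_sW>K_2\rho)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\eta=K_1\psi(\rho)/\rho$ and $Y_s=R_s/\prod_{j<s}(1-\eta\alpha_j)$ for $s\le t$. Since $\eta T_t\le1/2$, we have $R_s\le Y_s\le2R_s$.

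If $Y_s\ge2\rho$, then $R_s\ge\rho$, and \eqref{eq:K1} gives $\|\phi(h^s)\|\le\eta R_s$. In this case Jensen's inequality gives $\E[R_{s+1}\mid\F_s]\ge(1-\eta\alpha_s)R_s$, that is, $\E[Y_{s+1}\mid\F_s]\ge Y_s$. It follows that $(Y_s-2\rho)_+^2$ is a submartingale. By Doob's maximal inequality,
\[
\rho^2\,\Prob\big(\max_{s\le t}R_s\ge3\rho\big)\le\E Y_t^2\le4\M_t .
\]

If $\max_{s\le t}R_s<3\rho$, then every step has length below $6\rho$. By \eqref{eq:compare}, we then have $\alpha_sW_s\le C(\rho+T_t\psi(\rho))\le K_2\rho$ for all $s<t$. So the probability above is at least $\Prob(\max_{s<t}\alpha_sW_s>K_2\rho)$. Independence and the inequality $1-e^{-y}\ge\frac12\min\{1,y\}$ complete the proof.
\end{proof}

\begin{proof}[Proof of the remaining claims of Theorem~\ref{thm:power}]
Apply Lemma~\ref{lem:jump} with $\rho=((1+2K_1)(1+T_t))^{1/(1-\beta)}$. Since $\rho\ge T_t$, we have $\Prob(\alpha_sW>K_2\rho)\ge c(\alpha_s/\rho)^q$ and $\sum_{s<t}(\alpha_s/\rho)^q\le1$. Hence, for every step-size sequence,
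\begin{equation}\label{eq:powerlower}
\M_t\ge c\,(1+T_t)^{-k}\sum_{s<t}\alpha_s^q .
\end{equation}
Together with Lemma~\ref{lem:small}, this proves the lower bound in (a). The rates claimed in (b) for the stated $\delta$ follow by substitution in (a).

It remains to show that no exponent above $\zeta^\star$ is possible. Suppose that $\M_t=O(t^{-\zeta})$. As $\zeta^\star\in(0,1)$, it suffices to consider $\zeta\in(0,1)$. Lemma~\ref{lem:small} and the term $s=0$ of \eqref{eq:powerlower} give $\M_t=\Omega(t^{-(1-\zeta)k})$. Therefore $\zeta\le k/(1+k)$, which settles the case $k(q-1)\ge1$.

If $k(q-1)<1$, then $k<q$. By H\"older's inequality and \eqref{eq:powerlower},
\[
\M_t\ge c\,(1+T_t)^{-k}\max\{\alpha_0^q,\ t^{1-q}T_t^q\}.
\]
Use the first entry when $T_t\le t^{1-1/q}$, and the second otherwise. Both give $\M_t\ge c\,t^{-k(1-1/q)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
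By part (b) and Lemma~\ref{lem:small}, only the necessity of \eqref{eq:crit} remains. Suppose that $\M_t=O(1/t)$. Then $T_t=O(\ln t)$. Also $\alpha_s\to0$, because $\sigma^2\alpha_s^2\le\E\|x^{s+1}-x^s\|^2$. Fix $n$ such that $\Prob(R_n\le1)\ge1/2$ and $K_1\alpha_s\le1/2$ for all $s\ge n$.

We claim that
\begin{equation}\label{eq:speed}
\tau(R_{s+1})\ge\tau(R_s)-3K_1\alpha_sW_s,\qquad s\ge n .
\end{equation}
By \eqref{eq:K1}, $R_{s+1}\ge R_s-K_1\alpha_s\psi(R_s)-K_1\alpha_sW_s$. If $R_s\le1$, the claim follows because $\tau$ is 1-Lipschitz and $\psi(R_s)=1\le W_s$. If $R_s>1$, the first subtraction stays within $[R_s/2,R_s]$, where $\tau'\le2/\psi(R_s)$. It therefore lowers $\tau$ by at most $2K_1\alpha_s$. The second subtraction lowers $\tau$ by at most $K_1\alpha_sW_s$. This proves \eqref{eq:speed}.

On $\{R_n\le1\}$, inequality \eqref{eq:compare} gives $R_{n+1}\ge c_2W_n-C_2$, for constants $c_2\in(0,1]$ and $C_2>0$. Since $\tau$ is concave and 1-Lipschitz, $\tau(R_{n+1})\ge c_2\tau(W_n)-C_2$ on this event. For $t>n$, consider the three events
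\[
\{R_n\le1\},\qquad \{c_2\tau(W_n)\ge1+C_2+6K_1T_t\E W\},\qquad
\Big\{\sum_{n<s<t}\alpha_sW_s\le2T_t\E W\Big\}.
\]
They are independent. The first has probability at least $1/2$, and so does the third, by Markov's inequality. On their intersection, \eqref{eq:speed} gives $\tau(R_t)\ge1$, that is, $R_t\ge1$. Consequently, for some $C$ and all large $t$,
\[
\Prob\big(\tau(W)\ge C\ln t\big)\le4\M_t=O(1/t).
\]
Thus $\tau(W)$ has an exponentially decaying tail, which gives \eqref{eq:crit}.
\end{proof}

\section{Intermediate Results and Proofs: The Admissible Nonlinearities}\label{sec:proof-char}

\subsection{Local non-degeneracy}

Throughout this section, $\Psi$ satisfies Assumption~\ref{as:growth} with no dead zone. For every $r>0$, there are then $\eta\in(0,r/2)$ and $c_3>0$ such that
\begin{equation}\label{eq:cone}
\ip{\Psi(w)}{v}\ge c_3\quad\text{whenever }\|v\|=1\text{ and }\|w-rv\|\le\eta .
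\end{equation}
Indeed, taking $r_1=r/2$ gives $r\ip{\Psi(w)}{v}\ge\ip{\Psi(w)}{w}-\eta\|\Psi(w)\|\ge c_1r/2-\eta C_1\psi(2r)$.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:shape} and condition 1 of Assumption~\ref{as:noise} hold, and let $\nu$ have a density $p$. If $p$ is bounded below by a positive constant near zero, then condition 2 holds. If $p>0$ and $\ln p$ is Lipschitz, then conditions 2 and 3 hold.
\end{lemma}

\begin{proof}
Choose a nonzero, smooth, compactly supported function $\chi$ with $0\le\chi\le p$ that is a nonincreasing function of $\|u\|$. The map $h\mapsto\int\Psi(u+h)\chi(u)\,du$ is smooth, with Jacobian $A=-\int\Psi\,\nabla\chi^\top$ at zero. The integrand in \eqref{eq:pair} is nonnegative, so replacing $p$ by $\chi$ gives
\[
\ip{\phi(h)}{h}\ge h^\top Ah+o(\|h\|^2).
\]
Let $v$ be a unit vector. For $z\perp v$, the derivative $\partial_v\chi(z+sv)$ is odd in $s$ and nonpositive for $s>0$. Hence
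\[
v^\top Av=\int_{z\perp v}\int_0^\infty\ip{\Psi(z+sv)-\Psi(z-sv)}{v}\,|\partial_v\chi(z+sv)|\,ds\,dz ,
\]
where the outer integral is absent if $d=1$. The integrand is nonnegative by monotonicity. Choose $r>0$ with $\partial_v\chi(rv)<0$. By \eqref{eq:cone}, applied to $v$ and $-v$, the integrand is positive near $(z,s)=(0,r)$. So $v^\top Av>0$ for every unit $v$, and condition 2 follows.

If $\ln p$ is Lipschitz, then $|p(u-h)-p(u)|\le C\|h\|p(u)$ for $\|h\|\le1$. Since $\phi(0)=0$, we get $\|\phi(h)\|\le C\|h\|\,\E\|\Psi(\nu)\|$. Finally, at least one of $h\pm u$ has norm at least $\|u\|$. Symmetry and the absence of a dead zone give $\E\|\Psi(h+\nu)\|^2\ge c\,\Prob(\|\nu\|\ge1)>0$ for all $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

For a test noise with density $p$, the map $\phi(h)=\int\Psi(w)p(w-h)\,dw$ is $C^\infty$, and $\|\Psi(h+\nu)\|\le C(1+\|h\|)$ almost surely. In particular, $\|\phi(h)-\phi(0)\|\le C\|h\|$ for all $h$. With the martingale differences $\xi^t=\phi(h^t)-\Psi(h^t+\nu^t)$, the algorithm reads
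\begin{equation}\label{eq:sa}
x^{t+1}=x^t+\alpha_t\big(-\phi(h^t)+\xi^t\big).
\end{equation}

\emph{(ii) implies (iii).} Assumption~\ref{as:shape} enters our proofs only through Lemmas~\ref{lem:drift} and~\ref{lem:local}, and there only under integrals. When the noise has a density, a Lebesgue null set does not affect these integrals. Lemma~\ref{lem:local} gives condition 2 of Assumption~\ref{as:noise}. Since $W$ is bounded, \eqref{eq:crit} holds, and Theorem~\ref{thm:rate}(b) applies.

\emph{(iii) implies (i).} If $\delta=1$ and $\M_t=O(1/t)$, then
\[
\sum_t\alpha_t\E\|\phi(h^t)-\phi(0)\|<\infty,\qquad \sum_t\alpha_t^2\E\|\xi^t\|^2<\infty .
\]
By \eqref{eq:sa}, the sequence $x^t+T_t\phi(0)$ converges almost surely. Since $x^t\to x^\star$ in probability and $T_t\to\infty$, we get $\phi(0)=0$ and $x^t\to x^\star$ almost surely.

\emph{(i) implies (ii).} We begin with oddness. On the event $\{x^t\to x^\star\}$, the conditional variances of $\alpha_t\xi^t$ are summable, so $\sum_t\alpha_t\xi^t$ converges almost surely on this event. By \eqref{eq:sa}, $\sum_t\alpha_t\phi(h^t)$ converges there too. Since $\phi(h^t)\to\phi(0)$ and $T_t\to\infty$, this forces $\int\Psi p=\phi(0)=0$ for every test density $p$. Test densities span the even $C_c^\infty$ functions. Hence $\Psi$ is odd almost everywhere.

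Next, fix a test density $p$, and let $A=-\int\Psi\,\nabla p^\top$ be the Jacobian of $\phi$ at zero. We claim that $v^\top Av\ge0$ for all $v$. Suppose instead that $v^\top Av<0$. For small $\epsilon>0$, the positive definite matrix $H=vv^\top+\epsilon I$ satisfies $\operatorname{trace}(AH)<0$. So $-AH$ has an eigenvalue with positive real part. Take $f(x)=x^\top Hx/2$. The vector field in \eqref{eq:sa} is then $-\phi(Hx)$, which vanishes at zero and has Jacobian $-AH$ there.

We verify the noise conditions of Theorem~\ref{thm:pemantle}. The vector $\xi^t$ is bounded when $x^t$ is near zero. Choose $r$ such that $p$ is bounded below by a positive constant on the ball of radius $3r$, and take $\eta,c_3$ from \eqref{eq:cone}. Let $x^t$ be so close to zero that $\|h^t\|\le r$ and $\|\phi(h^t)\|\le c_3/2$. For any unit vector $y$, the event $\{\|h^t+\nu^t+ry\|\le\eta\}$ has conditional probability at least $c>0$. On this event, \eqref{eq:cone} applied to $-y$ gives $\ip{\xi^t}{y}\ge c_3/2$. Theorem~\ref{thm:pemantle} now yields $\Prob(x^t\to0)=0$, for every $x^0$ and all steps allowed in (i). This contradiction proves the claim.

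We have shown that
\begin{equation}\label{eq:distr}
-\int\ip{\Psi(w)}{v}\,\partial_v\chi(w)\,dw\ge0
\end{equation}
for every $v$ and every test density $\chi$. By adding a vanishing multiple of a test density and normalizing, \eqref{eq:distr} extends to all even nonnegative $\chi\in C_c^\infty$. Since $\Psi$ is odd almost everywhere, the odd part of $\chi$ contributes nothing to the integral. So \eqref{eq:distr} holds for all nonnegative $\chi\in C_c^\infty$.

Taking $\chi$ to be a translate of a mollifier shows that each mollification $\Psi_\epsilon$ satisfies $v^\top D\Psi_\epsilon(w)v\ge0$ for all $v$ and $w$. Thus $\Psi_\epsilon$ is monotone. Since $\Psi_\epsilon\to\Psi$ at every Lebesgue point of $\Psi$, statement (ii) follows. \hfill$\Box$

\section{Conclusion}\label{sec:concl}

For nonlinear SGD with symmetric noise, the shape of the map decides whether the method converges on all problems, and its growth decides how fast. The admissible maps are the odd monotone operators. Among them, the $O(1/t)$ MSE rate is attainable exactly when the time to recover from one noisy step has an exponential moment. For power growth under power-law noise, the best exponent is explicit and smaller than one.

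The results concern deterministic step sizes and maps with the same order of growth in all directions. We have not optimized the constant factors. When $k(q-1)\le1$, Theorem~\ref{thm:power}(b) determines the best exponent but not the best logarithmic factor.

\appendix
\section{Appendix: Two Results in Stochastic Approximation}

The first result is a form of Chung's lemma.

\begin{lemma}[\cite{chung}]\label{lem:chung}
Let $\alpha_t$ be as in \eqref{eq:steps}, and let $z_t\in[0,\infty)$ satisfy \eqref{eq:rec} with $b>0$. If $\delta<1$, or if $\delta=1$ and $ab>1$, then $z_t=O(\alpha_t)$.
\end{lemma}

\begin{proof}
There is $b'<b$ such that $\alpha_t/\alpha_{t+1}\le1+b'\alpha_t$ for large $t$. Hence $y_t=z_t/\alpha_t$ eventually satisfies $y_{t+1}\le(1-c\alpha_t)y_t+C\alpha_t$, and so it is bounded.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{pemantle}}]\label{thm:pemantle}
Let $x^{t+1}=x^t+\alpha_t(F(x^t)+\xi^t)$ be an adapted process in $\R^d$, where $F$ is smooth, $\E[\xi^t\mid\F_t]=0$, and $\alpha_t=\Theta(t^{-\delta})$ with $\delta\in(1/2,1]$. Suppose that $F(0)=0$ and that the Jacobian of $F$ at zero has an eigenvalue with positive real part. Suppose also that there are $c,C>0$ and a neighborhood of zero such that, whenever $x^t$ lies in it, $\|\xi^t\|\le C$ and $\E[\ip{\xi^t}{y}_+\mid\F_t]\ge c$ for all unit vectors $y$. Then $\Prob(x^t\to0)=0$.
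\end{theorem}

\begin{thebibliography}{99}\small

\bibitem{simsekli} U.~\c Sim\c sekli, L.~Sagun, M.~G\"urb\"uzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. ICML, 2019.

\bibitem{zhang} J.~Zhang, S.~P.~Karimireddy, A.~Veit, S.~Kim, S.~Reddi, S.~Kumar, S.~Sra. Why are adaptive methods good for attention models? NeurIPS, 2020.

\bibitem{source} D.~Jakoveti\'c, D.~Bajovi\'c, A.~K.~Sahu, S.~Kar, N.~Milo\v sevi\'c, D.~Stamenkovi\'c. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. \emph{SIAM J. Optim.} 33, 2023. Numbering refers to arXiv:2204.02593.

\bibitem{douc} R.~Douc, G.~Fort, E.~Moulines, P.~Soulier. Practical drift conditions for subgeometric rates of convergence. \emph{Ann. Appl. Probab.} 14, 2004.

\bibitem{foss} S.~Foss, D.~Korshunov, S.~Zachary. \emph{An Introduction to Heavy-Tailed and Subexponential Distributions}. Springer, 2011.

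\bibitem{huber} P.~J.~Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 1964.

\bibitem{chen} X.~Chen, Z.~S.~Wu, M.~Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.

\bibitem{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.} 18, 1990.

\bibitem{ostrowski} A.~Ostrowski, H.~Schneider. Some theorems on the inertia of general matrices. \emph{J. Math. Anal. Appl.} 4, 1962.

\bibitem{armacki-mse} A.~Armacki, S.~Yu, D.~Bajovi\'c, D.~Jakoveti\'c, S.~Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: Heavy-tailed noise and power of symmetry. arXiv:2410.15637.

\bibitem{armacki-hp} A.~Armacki, S.~Yu, P.~Sharma, G.~Joshi, D.~Bajovi\'c, D.~Jakoveti\'c, S.~Kar. Nonlinear stochastic gradient descent and heavy-tailed noise: A unified framework and high-probability guarantees. arXiv:2410.13954.

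\bibitem{armacki-sym} A.~Armacki, D.~Bajovi\'c, D.~Jakoveti\'c, S.~Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093.

\bibitem{puchkin} N.~Puchkin, E.~Gorbunov, N.~Kutuzov, A.~Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. AISTATS, 2024.

\bibitem{liu} Z.~Liu. On the last-iterate convergence of clipped gradient methods. arXiv:2610.21026.

\bibitem{li} X.~Li, Q.~Lei, Z.~Wei, W.~B.~Wu. Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750.

\bibitem{anbar} D.~Anbar. On optimal estimation methods using stochastic approximation procedures. \emph{Ann. Statist.} 1, 1973.

\bibitem{polyak} B.~T.~Polyak, Ya.~Z.~Tsypkin. Optimal pseudogradient adaptation algorithms. \emph{Avtomat. i Telemekh.} no.~8, 1980.

\bibitem{yuan} Y.~Yuan, M.~Li, J.~Liu, C.~Tomlin. On the Powerball method: Variants of descent methods for accelerated optimization. \emph{IEEE Control Syst. Lett.} 3, 2019.

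\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: A deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 48, 2012.

\bibitem{maddison} C.~J.~Maddison, D.~Paulin, Y.~W.~Teh, A.~Doucet. Dual space preconditioning for gradient descent. \emph{SIAM J. Optim.} 31, 2021.

\bibitem{chung} K.~L.~Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.} 25, 1954.

\end{thebibliography}

\end{document}
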